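# Local minima of the spectral abscissa for scalar delay-differential equations with two delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the scalar first-order equation with two delays $0<\tau_1<\tau_2$, a triple characteristic root is known to be dominant. We ask whether the corresponding gains are the only ones whose decay rate cannot be improved by a small change. We prove that the spectral abscissa, as a function of the two real delayed gains, has exactly $\lceil\tau_2/\tau_1\rceil-1$ local minimizers. One produces the triple root, and each of the others a pair of double nonreal roots. A double nonreal root is dominant if and only if its imaginary part is smaller than $\pi/\tau_1$ in absolute value. We also find the exact number of connected components of the set of stabilizing gains. It is at most one for every value of the undelayed coefficient if and only if $\tau_2\le2\tau_1$.

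## 1. Introduction

The decay rate of a linear retarded time-delay system is given by its *spectral abscissa*, the largest real part of its characteristic roots. Controllers are often tuned by decreasing this quantity through small changes of the gains, as in Michiels et al. (2002) and Vanbiervliet et al. (2008). The spectral abscissa is neither convex nor smooth, so such methods may stop at a local minimum, and one would like to know where these minima are.

We consider the equation

$$x'(t)+a_0x(t)+a_1x(t-\tau_1)+a_2x(t-\tau_2)=0,\tag{1}$$

with characteristic function

$$\Delta(s)=s+a_0+a_1e^{-s\tau_1}+a_2e^{-s\tau_2}.\tag{2}$$

The coefficient $a_0\in\mathbb R$ and the delays $0<\tau_1<\tau_2$ are fixed, and the gains $a=(a_1,a_2)\in\mathbb R^2$ are free. We write $\sigma(a)$ for the spectral abscissa. Equation (1) is exponentially stable if and only if $\sigma(a)<0$.

For several classes of single-delay equations, a real root of maximal multiplicity is the rightmost root (see Boussaada et al. (2022)). This property is called *multiplicity-induced-dominancy* (MID). Mazanti et al. (2020) studied a counterpart for double nonreal roots of second-order equations with one delay. For (1), Fueyo et al. (2021) proved that a triple root is dominant when $\tau_1/\tau_2\le2/3$. Fueyo et al. (2023) completed the proof for all ratios and conjectured that the triple root minimizes $\sigma$.

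The stability region of (1) has a separate literature. It is connected in the space of all three coefficients (Elsken (2001)), but its sections at fixed $a_0$ need not be. Mahaffy et al. (1995) showed that, for $\tau_1/\tau_2$ above about $0.012$, it starts from a single point as $a_0$ increases. That point corresponds to the triple root. They also found numerically, as did Mahaffy and Busken (2015), that small islands of stability, called *spurs*, appear and later join the main region at explicit *transition* values of $a_0$. Their computations indicate one more spur each time $\tau_2/\tau_1$ passes an integer. We know of no proof of this pattern, nor of a proof that there are no other islands.

This paper determines all the local minimizers of $\sigma$, for every $a_0$ and every pair of delays. Besides the triple root, they come from double nonreal roots, which a first-order equation with one delay cannot have. Theorem 7 decides when such roots are dominant. Theorem 9 shows that there are exactly $\lceil\tau_2/\tau_1\rceil-1$ local minimizers and counts the components of every sublevel set of $\sigma$, which proves the pattern above. The global optimality conjectured by Fueyo et al. (2023) also follows, but needs only the classical argument of Lemma 3. The main work is to show that roots of different frequencies never block each other's motion to the left. This is done in Section 3 and Appendix A.

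## 2. Definitions and preliminary results

Throughout the paper, $\operatorname{sinc}x=(\sin x)/x$ and

$$T=\tau_2/\tau_1,\qquad\delta=T-1,\qquad n=\lceil T\rceil-2.$$

Thus $n$ is the number of integers $j\ge1$ with $j+1<T$.

**Definition 1.** A root $s$ of $\Delta$ is *dominant* if $\operatorname{Re}s=\sigma(a)$, and *strictly dominant* if $s$ and $\bar s$ are the only dominant roots. A point $a$ is *regular* if there is a fixed direction along which $\sigma$ is strictly decreasing throughout a neighborhood of $a$.

For bounded gains, the roots in any right half-plane remain in a bounded set. Hence $\sigma$ is continuous, and near a given point it depends only on the roots issued from the dominant ones.

For $s_0\in\mathbb R$, the function $s\mapsto\tau_1\Delta(s_0+s/\tau_1)$ has the form (2), with delays $1$ and $T$. Its coefficients are $\tau_1(a_0+s_0)$ and $\tau_1a_ie^{-s_0\tau_i}$, $i=1,2$. This change of gains is linear and invertible, so we may work with

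$$\Delta(s)=s+a_0+a_1e^{-s}+a_2e^{-Ts}.\tag{3}$$

We call $\Delta$ *normalized* if it has the form (3) and $\sigma(a)=0$. This can be achieved at any given point by taking $s_0=\sigma(a)$.

We first describe the multiple nonreal roots. Let $\Lambda(x)=1/x-\cot x$.

**Proposition 2.** *Nonreal roots of (2) have multiplicity at most two. The equation*

$$\Lambda(\omega)=\Lambda(T\omega)\tag{4}$$

*has exactly $n$ solutions in $(0,\pi)$, namely one solution $\omega_j\in(j\pi/T,(j+1)\pi/T)$ for each $j=1,\dots,n$. Set*

$$\sigma_j=-a_0-\frac1{\tau_2}-\frac{\omega_j\cot\omega_j}{\tau_1},\qquad a^{(j)}=\frac1{\tau_2-\tau_1}\left(\frac{T\omega_je^{\sigma_j\tau_1}}{\sin\omega_j},\,-\frac{\omega_je^{\sigma_j\tau_2}}{\sin T\omega_j}\right).\tag{5}$$

*A number $s$ with $0<\operatorname{Im}s<\pi/\tau_1$ is a double root of (2) if and only if $s=\sigma_j+i\omega_j/\tau_1$ and $a=a^{(j)}$ for some $j\in\{1,\dots,n\}$.*

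*Proof.* The function (3) satisfies

$$\Delta''+(T+1)\Delta'+T\Delta=T(s+a_0)+T+1,\tag{6}$$

so a root of multiplicity at least three is real.

We have $\Lambda'(x)=\sin^{-2}x-x^{-2}=1+\Lambda(x)^2-2\Lambda(x)/x$, which is positive. Let $H(\omega)=\Lambda(T\omega)-\Lambda(\omega)$. At every zero of $H$, its derivative is $\delta(1+\Lambda(\omega)^2)>0$. On $(0,\pi/T)$ we have $H>0$. On each of the $n$ stated intervals, $H$ goes from $-\infty$ to $+\infty$ and thus vanishes exactly once. On $((n+1)\pi/T,\pi)$ it has no zero, because $H\to-\infty$ as $\omega\to\pi$, even when $T$ is an integer.

Finally, rescale with $s_0=\operatorname{Re}s$. The conditions $\Delta(i\omega)=\Delta'(i\omega)=0$ are equivalent to

$$\delta a_1=-(Ta_0+1+iT\omega)e^{i\omega},\qquad\delta a_2=(a_0+1+i\omega)e^{iT\omega}.$$

Both right-hand sides are real if and only if $a_0=-1/T-\omega\cot\omega=-1-\omega\cot T\omega$. This gives (4) and (5). $\square$

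We extend (5) to $j=0$ by letting $\omega_j\to0$. Then $\sigma_0=-a_0-1/\tau_1-1/\tau_2$. By Fueyo et al. (2023, Theorem 3.1), $\Delta$ has a triple root if and only if $a=a^{(0)}$, and this root equals $\sigma_0$ and is strictly dominant. Since $x\cot x$ decreases on $(0,\pi)$, we have $\sigma_0<\sigma_1<\dots<\sigma_n$.

The next lemma removes the largest delay by differentiation. This argument of Gauss–Lucas type is classical (see, for instance, Kharitonov et al. (2005)).

**Lemma 3.** *Let $\Delta$ be normalized, and set $b=a_0+1/T$ and $k=\delta a_1/T$. Then*

$$b\ge-1,\qquad k^2-b^2<\pi^2.\tag{7}$$

*For (2), we have $\sigma\ge\sigma_0$ everywhere, and the sublevel sets of $\sigma$ are bounded.*

*Proof.* For $x>0$, the function $s\mapsto e^{-Ts}\Delta(x-s)/\Delta(x+s)$ is holomorphic and bounded in $\operatorname{Re}s\ge0$, and has modulus one on the imaginary axis. Its modulus is therefore at most one. Differentiating in the normal direction on the axis gives $\operatorname{Re}(\Delta'/\Delta)(x+iy)\ge-T/2$. Hence

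$$N(s):=\Delta(s)+\Delta'(s)/T=s+b+ke^{-s}$$

satisfies $\operatorname{Re}(N/\Delta)\ge1/2$ in the open right half-plane, and has no root there.

By Hayes (1950), all roots of $s+b+ke^{-s}$ have negative real part if and only if $b>-1$ and $-b<k<\sqrt{b^2+\zeta^2}$, where $\zeta\in(0,\pi)$ solves $\zeta\cot\zeta=-b$. Apply this to $N(\cdot+\varepsilon)$ and let $\varepsilon\to0^+$. Since $\zeta$ stays away from $\pi$, we obtain (7).

In the original variables, $b\ge-1$ reads $\sigma\ge\sigma_0$. On a sublevel set, $\sigma$ and $b$ are thus bounded. Then (7) bounds $a_1$, and $|\Delta(1)|\le2|N(1)|$ bounds $a_2$. $\square$

For normalized $\Delta$, let $\Omega=\{y\ge0:\Delta(iy)=0\}$, a finite nonempty set. For $y\in\Omega$, write

$$A=a_1e^{-iy},\qquad B=a_2e^{-iTy},\qquad w=\Delta'(iy)=1-A-TB.$$

We also set $p=|a_1|$ and $c=|a_2|$. Since $A+B=-a_0-iy$,

$$a_0^2+y^2=p^2+c^2+2a_1a_2\cos\delta y,\qquad y\in\Omega.\tag{8}$$

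We identify a direction in the plane of gains with a real combination $Q$ of $e^{-s}$ and $e^{-Ts}$. In that direction, a simple root $iy$ has velocity $-Q(iy)/w$, so it moves left if $\operatorname{Re}(Q(iy)\bar w)>0$.

Near a double root, the Weierstrass preparation theorem writes the perturbed function as a nonvanishing factor times $(s-\mu)^2+\nu$. Here $\mu$ and $\nu$ are analytic in the parameters, and the two roots are $\mu\pm i\sqrt\nu$. Differentiating this factorization in the direction $Q$ gives

$$\dot\nu=\frac{2Q}{\Delta''},\qquad\dot\mu=-\frac{Q'}{\Delta''}+\frac{Q\Delta'''}{3(\Delta'')^2},\tag{9}$$

where all functions are evaluated at the double root.

We call a normalized $\Delta$ *stationary* if there is a probability measure on $\Omega$ whose mean, denoted by $\langle\cdot\rangle$, satisfies

$$\langle\operatorname{Re}(e^{-iy}\bar w)\rangle=\langle\operatorname{Re}(e^{-iTy}\bar w)\rangle=0.\tag{10}$$

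This is the usual first-order condition for a maximum of smooth functions.

**Lemma 4.** *Let $\Delta$ be normalized and not stationary, and assume that its imaginary roots are simple. Then $a$ is regular.*

*Proof.* The origin lies outside the convex hull of the vectors $(\operatorname{Re}(e^{-iy}\bar w),\operatorname{Re}(e^{-iTy}\bar w))$, $y\in\Omega$. By separation, some direction $Q$ satisfies $\operatorname{Re}(Q(iy)\bar w)>0$ on $\Omega$. All dominant roots then move left, and this persists in a neighborhood of $a$. $\square$

## 3. The case of a dominant real root

When a dominant root is real, a direction of descent can be given explicitly. Let $Q_0(s)=e^{-s}-e^{-Ts}$.

**Lemma 5.** *Let $\Delta$ be normalized with $\Delta(0)=0$, and let $y\in\Omega\setminus\{0\}$. Then $a_2\operatorname{Re}(Q_0(iy)\bar w)>0$, and in particular $iy$ is a simple root. If moreover $a_2<0$, then $\Delta'(0)>0$.*

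*Proof.* Set $h=y/2$. Comparing (8) at $0$ and at $y$ gives $h^2=-a_1a_2\sin^2\delta h$. Hence

$$a_1a_2<0,\qquad|\sin\delta h|=h/\sqrt{pc},\qquad pc\delta^2>1.$$

The real part of $\Delta(iy)=\Delta(0)$ gives $p\sin^2h=c\sin^2Th$. Since $\Delta$ has no positive root, $\Delta'(0)=1-a_1-Ta_2\ge0$. Direct expansion yields

$$\tfrac12\operatorname{Re}(Q_0(iy)\bar w)=\sin^2Th-\sin^2h+(Ta_2-a_1)\sin^2\delta h.\tag{11}$$

Suppose that $a_2>0$, so that $Tc\le1+p$. If $p\le c$, then $\delta c\le1$ and $pc\delta^2\le1$, which is false. Thus $p>c$ and $\sin^2Th\ge\sin^2h$, so (11) is positive.

Suppose that $a_2<0$, so that $p\le1+Tc$. If $p\ge T^2c$, then $c\le1/(T\delta)$ and $p\le T/\delta$, and again $pc\delta^2\le1$. Thus $\Delta''(0)=p-T^2c<0$, which forces $\Delta'(0)>0$. Moreover,

$$|\sin(T+1)h|\le h\big(1+\sqrt{p/c}\big)<h\big(T\sqrt{c/p}+\sqrt{p/c}\big)=(p+Tc)|\sin\delta h|.$$

Since $\sin^2Th-\sin^2h=\sin((T+1)h)\sin\delta h$, (11) is negative. $\square$

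**Theorem 6.** *If (2) has a dominant real root and $a\ne a^{(0)}$, then $a$ is regular.*

*Proof.* Normalize, so that $0$ is a simple or double root. Let $\epsilon=\operatorname{sign}a_2$ if $\Omega\ne\{0\}$, and $\epsilon=1$ otherwise. Take $Q=\epsilon Q_0+\eta e^{-s}$ with $\eta>0$ small. By Lemma 5, all nonzero imaginary roots move left.

If $0$ is simple, its velocity is $-\eta/\Delta'(0)<0$. If it is double, then $\Delta''(0)>0$, and $\epsilon=1$ by Lemma 5. Now (9) gives $\dot\nu>0$ and $\dot\mu=-\delta/\Delta''(0)+O(\eta)<0$. As $\mu$ and $\nu$ are real, the largest real part of the two roots is $\mu+\sqrt{\max(-\nu,0)}$, which strictly decreases. All these signs persist in a neighborhood of $a$. $\square$

## 4. Double nonreal roots

We now determine when MID holds for nonreal roots. Following Fueyo et al. (2021), we deform the delay ratio to a limit in which (1) becomes a second-order equation with one delay. Crossings of the imaginary axis are excluded by Lemma 11 in Appendix A, which states that $\Omega$ is a single point whenever $\Delta$ is stationary and $\Delta(0)\ne0$.

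**Theorem 7.** *A double nonreal root $s$ of (2) is dominant if and only if $|\operatorname{Im}s|<\pi/\tau_1$. In that case it is strictly dominant.*

*Proof.* If $\Delta$ is normalized and $i\omega$ is a double root, then $N(i\omega)=0$. Hence $\omega^2=k^2-b^2<\pi^2$ by (7).

For the converse, fix $j\ge1$. For $T>j+1$, let $\Delta_T$ be the function (3) with double roots $\pm i\omega$, where $\omega=\omega_j(T)$. Its coefficients are

$$a_0=-\frac1T-\omega\cot\omega,\qquad a_1=\frac{T\omega}{\delta\sin\omega},\qquad a_2=-\frac{\omega}{\delta\sin T\omega}.$$

They are continuous in $T$, because $\omega_j$ is a simple zero of $H$. Let $\mathcal T$ be the set of those $T$ for which $\Delta_T$ has no root with positive real part. It is closed in $(j+1,\infty)$ by Hurwitz's theorem.

For $T\in\mathcal T$, the function $\Delta_T$ is normalized, and the unit mass at $\omega$ shows that it is stationary. Lemma 5 gives $\Delta_T(0)\ne0$, so $\Omega=\{\omega\}$ by Lemma 11. The roots $\pm i\omega$ are therefore strictly dominant. They remain exactly double as $T$ varies, so $\mathcal T$ is open. It remains to show that $\mathcal T$ is nonempty.

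As $T\to\infty$, we have $\omega\to0$. By (4), $T\omega\to\rho$, where $\rho\in(j\pi,(j+1)\pi)$ solves $\tan\rho=\rho$. Consequently

$$T(a_1-1)\to1,\qquad T^2(a_0+a_1)\to1+\frac{\rho^2}2,\qquad T^2a_2\to-\frac\rho{\sin\rho}.$$

Write

$$\Delta_T(s)=a_1(s-1+e^{-s})+(1-a_1)s+(a_0+a_1)+a_2e^{-Ts}.$$

Its roots in the closed right half-plane are uniformly bounded. The entire function $(s-1+e^{-s})/s^2$ has no zero in that half-plane, since $|1-e^{-s}|<|s|$ there for $s\ne0$. These roots thus satisfy $|s|^2=O(|s|/T+1/T^2)$, so that $s=O(1/T)$. Moreover, locally uniformly in $z$,

$$T^2\Delta_T(z/T)\to E(z):=P(z)-\frac{\rho\,e^{-z}}{\sin\rho},\qquad P(z)=\frac{z^2}2-z+1+\frac{\rho^2}2.$$

We have $|P(iy)|^2=(\rho/\sin\rho)^2+(y^2-\rho^2)^2/4$. Hence the only imaginary roots of $E$ are $\pm i\rho$. They are exactly double, as $E''(i\rho)=i\rho$.

By Rouché's theorem, for $\varepsilon>0$ the function $E+\varepsilon P$ has as many roots in the right half-plane as $P$, namely two. For this perturbation, (9) gives the nonreal value $\dot\nu=2(1-i\rho)/(i\rho)$ at $i\rho$. So, for small $\varepsilon$, one root near $i\rho$ and its conjugate have positive real part. These account for both roots, and Hurwitz's theorem shows that $E$ has no root in the open right half-plane. A second application of that theorem shows that all large $T$ belong to $\mathcal T$. $\square$

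**Proposition 8.** *For $1\le j\le n$, the point $a^{(j)}$ is a strict local minimizer of $\sigma$, with $\sigma(a^{(j)})=\sigma_j$.*

*Proof.* The value is given by Theorem 7. Normalize and put $\omega=\omega_j$. By (4), $\cot\omega\ne\cot T\omega$, so $e^{-i\omega}$ and $e^{-iT\omega}$ are linearly independent over $\mathbb R$. By (9), $\nu\in\mathbb C$ is then a local coordinate on the plane of gains.

The direction $Q=\Delta''/2$ gives $\dot\nu=1$ and $\dot\mu=-\Delta'''/(3\Delta'')$. Let $\xi=b+1+i\omega$. From (6) and its derivative, $\Delta''(i\omega)=T\xi$ and $\Delta'''(i\omega)=T-(T+1)T\xi$. Since $\omega>\pi/T$,

$$3\operatorname{Re}\dot\mu=T+1-\operatorname{Re}(1/\xi)>0.$$

Now $\sigma\ge\operatorname{Re}\mu+|\operatorname{Im}\sqrt\nu|$. For small $\nu\ne0$ in a thin sector around the positive real axis, the first term is positive. Outside that sector, the second term is at least a positive constant times $|\nu|^{1/2}$, while the first is $O(|\nu|)$. Hence $\sigma>0$ for all small $\nu\ne0$. $\square$

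## 5. Numerical illustration

Take the integrator $a_0=0$ with delays $(\tau_1,\tau_2)=(1,3)$. The triple root $\sigma_0=-4/3$ is obtained for $a^{(0)}\approx(0.395,-0.003)$. Equation (4) becomes $3\omega\cos\omega=\sin3\omega$. It has infinitely many positive solutions, and each gives a double root for suitable gains.

By Theorem 7, only the first solution, $\omega_1\approx1.739$, gives a dominant root. It yields the local minimizer $a^{(1)}\approx(2.549,0.888)$, with $\sigma_1\approx-0.0375$. A descent method stopping there returns a stabilizing controller whose decay rate is about $35$ times smaller than the optimal one.

## 6. General statement

We now show that there are no further local minimizers. For $1\le j\le n$, let

$$\sigma_j^*=-a_0-\frac{j\pi}{\tau_2-\tau_1}\cot\frac{j\pi\tau_1}{\tau_2-\tau_1}.$$

These numbers increase with $j$.

**Theorem 9.** *Let $a_0\in\mathbb R$, $0<\tau_1<\tau_2$, and $n=\lceil\tau_2/\tau_1\rceil-2$.*

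*(a) The local minimizers of $\sigma$ on $\mathbb R^2$ are exactly $a^{(0)},\dots,a^{(n)}$. All are strict, and their values are $\sigma_0<\dots<\sigma_n$.*

*(b) We have $\sigma_j<\sigma_j^*$ for $1\le j\le n$. The set $S_\ell=\{a\in\mathbb R^2:\sigma(a)<\ell\}$ is empty for $\ell\le\sigma_0$. For $\ell>\sigma_0$, it has exactly*

$$1+\#\{\,1\le j\le n:\ \sigma_j<\ell\le\sigma_j^*\,\}$$

*connected components, each of them bounded and simply connected.*

*Proof.* (a) Let $a$ be a point that is neither regular nor one of $a^{(0)},\dots,a^{(n)}$, and normalize. By Theorem 6, $\Delta(0)\ne0$. By Theorem 7 and Proposition 2, all imaginary roots are simple. By Lemmas 4 and 11, $\Delta$ is stationary and $\Omega=\{\omega\}$, with $0<\omega^2<\pi^2+1$.

Since $w\ne0$, (10) forces $\delta\omega=j\pi$ for an integer $j\ge1$. The conditions $\Delta(i\omega)=0$ and $\operatorname{Re}(we^{i\omega})=0$ become

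$$a_0=-\omega\cot\omega,\qquad a_1+(-1)^ja_2=\frac\omega{\sin\omega},\qquad a_1+(-1)^jTa_2=\cos\omega,$$

with $\sin\omega\ne0$. If $\pi<\omega<\sqrt{\pi^2+1}$, then $a_0<-2$, contrary to (7). Thus $\omega<\pi$, which means $j\le n$. In the original variables, $\sigma(a)=\sigma_j^*$, and $a$ is determined by $j$. There are therefore at most $n$ such points.

Near such a point, $\sigma$ is real analytic. Perturb the normalized $\Delta$ by $x_1(e^{-s}-(-1)^je^{-Ts})+x_2e^{-s}$. For $x_2=0$, the root $i\omega$ stays fixed and $w$ becomes $w+\delta x_1e^{-i\omega}$. Hence

$$\sigma(x_1,0)=0,\qquad\partial_{x_2}\sigma(x_1,0)=-\frac{\delta x_1}{|w|^2+\delta^2x_1^2}.$$

The gradient vanishes at the origin and the Hessian has negative determinant, so the point is a nondegenerate saddle.

Neither regular points nor saddles are local extrema. The point $a^{(0)}$ is a global minimizer by Lemma 3, and it is the only one because the other candidates have larger values. Proposition 8 completes the proof of (a). We note that $\sigma$ has no local maximum.

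(b) Let $M(\ell)$ be the number of components of the bounded open set $S_\ell$. Each contains a local minimizer. So $M(\ell)$ counts the points $a^{(j)}\in S_\ell$ up to connection by a path in $S_\ell$. It follows that $M$ is a left-continuous step function with finitely many jumps, equal to $0$ for $\ell\le\sigma_0$ and to $1$ for large $\ell$.

A decreasing intersection of compact connected sets is connected. Hence $M(\ell^+)$ is the number of components of $\{\sigma\le\ell\}$. This set consists of the closures of the components of $S_\ell$, together with the isolated points $a^{(j)}$ for which $\sigma_j=\ell$. Near a regular point of level $\ell$, the set $S_\ell$ is one side of a continuous graph, so that point lies in only one such closure. A saddle lies in at most two. Therefore

$$M(\ell^+)-M(\ell)\ge\#\{\text{local minimizers of level }\ell\}-\#\{\text{saddles of level }\ell\}.$$

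Summed over $\ell$, the left-hand side equals $1$, and the right-hand side is at least $(n+1)-n=1$. So equality holds at every level. There is thus exactly one saddle at each level $\sigma_j^*$, it joins two different components, and

$$M(\ell)=\#\{0\le j\le n:\sigma_j<\ell\}-\#\{1\le j\le n:\sigma_j^*<\ell\}.$$

In particular $M(\sigma_j^*)\ge2$, which gives $\sigma_j<\sigma_j^*$ and the stated count.

Finally, a Jordan curve in $S_\ell$ cannot enclose a point where $\sigma\ge\ell$, since it would then enclose a local maximum. The components are thus simply connected. $\square$

**Corollary 10.** *The set of stabilizing gains of (1) is empty or connected for every $a_0\in\mathbb R$ if and only if $\tau_2\le2\tau_1$. For $a_0=-1/\tau_1$, its number of components is asymptotic to $\frac1\pi\sqrt{3\tau_2/\tau_1}$ as $\tau_2/\tau_1\to\infty$.*

*Proof.* Take $\ell=0$. We have $n=0$ exactly when $T\le2$. Otherwise, $a_0$ can be chosen so that $\sigma_1<0\le\sigma_1^*$.

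If $a_0=-1/\tau_1$, all the $\sigma_j^*$ are positive, and $\sigma_j<0$ is equivalent to $1-\omega_j\cot\omega_j<1/T$. This means that $\omega_j$ lies below a threshold asymptotic to $\sqrt{3/T}$. The count follows from $j\pi<T\omega_j<(j+1)\pi$. $\square$

The numbers $a_0+\sigma_j$ and $a_0+\sigma_j^*$ depend only on the delays. The first is the value of $a_0$ at which the $j$-th spur appears, and the second is the transition value of Mahaffy et al. (1995). For $\tau_2=1$ and $\tau_1\in\{0.2,\,0.249\}$ we get $n=3$, matching the three spurs reported by Mahaffy and Busken (2015). For $\tau_1=0.249$, (5) puts the starts of the first two spurs at about $-2.724$ and $4.676$. These differ slightly from the numerical estimates $-2.733$ and $4.707$ given there.

## Appendix A. Properties of stationary quasipolynomials

This appendix proves the lemma used in Theorems 7 and 9. It relies only on Section 2.

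**Lemma 11.** *Let $\Delta$ be normalized and stationary, with $\Delta(0)\ne0$. Then $\Omega$ has exactly one element $\omega$, and $\omega^2<\pi^2+1$.*

*Proof.* Since $\Delta$ has no positive root, $\Delta(0)>0$. Define the constants $d=Tc-p$ and

$$J=1+\frac{2Ta_0+\delta(p^2-T^2c^2)}{T+1}.$$

Expanding with $w=1-A-TB$ and $\operatorname{Re}(A+B)=-a_0$, we find that on $\Omega$

$$|1-w|^2=p^2+T^2c^2+2Ta_1a_2\cos\delta y\tag{A.1}$$

and $2\operatorname{Re}((A+T^2B)\bar w)=(T+1)(J-|w|^2)$. By (10), the following three functions therefore have mean zero:

$$f_1=|w|^2-\operatorname{Re}w=-\operatorname{Re}((A+TB)\bar w),\qquad f_2=|w|^2-J,$$

$$f_3=-\frac\delta T\operatorname{Re}(A\bar w)=f_1-\frac{T+1}{2T}f_2.$$

Thus $J=\langle|w|^2\rangle=\langle\operatorname{Re}w\rangle\ge0$. By (A.1), $d^2\le\langle|1-w|^2\rangle=1-J$.

If $|d|=1$, then $J=0$, so $A+TB=1$ at some $y\in\Omega$. Equality in the triangle inequality then makes $A$ and $B$ real, whence $y=0$, which is excluded. Using also the identity $(T+1)(1-J-d^2)=2T(d(p-c)-a_0)$, we obtain

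$$0\le J\le1,\qquad|d|<1,\qquad a_0\le d(p-c).\tag{A.2}$$

On $\Omega$ we have $N(iy)=w/T$, that is,

$$b+iy=(w-\delta A)/T.\tag{A.3}$$

Taking the mean of the squared modulus gives $b^2+\langle y^2\rangle=k^2+J/T^2$. By (7), $\omega:=\min\Omega$ satisfies $\omega^2<\pi^2+1$.

Assume from now on, for a contradiction, that $\Omega$ has at least two elements.

**Claim 12.** *We have $c>0$ and $a_1=p>|a_0|+c$.*

*Proof of Claim 12.* By (8), the function $y^2-2a_1a_2\cos\delta y$ is constant on $\Omega$. Its derivative is $2y(1+a_1a_2\delta^2\operatorname{sinc}\delta y)$, and $-1/4<\operatorname{sinc}<1$ on $(0,\infty)$. Hence

$$a_1a_2\delta^2\notin[-1,4].\tag{A.4}$$

In particular $c>0$. If $p\le c$, then $\delta p\le\delta c\le d<1$, contrary to (A.4). So $p>c$, and $a_0<p-c$ by (A.2). Then $\Delta(0)>0$ forces $a_1=p$.

It remains to exclude $a_0\le c-p$. In that case $\Delta(0)>0$ forces $a_2=c$, and

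$$0\le(T+1)J\le T+1+2T(c-p)+\delta(p^2-T^2c^2)=(1+d)\big(T+1-\delta(p+Tc)\big).$$

Thus $p+Tc\le1+2/\delta$. Together with $p-Tc<1$, this gives $p<T/\delta$.

Every $y\in\Omega$ satisfies $p\operatorname{sinc}y+Tc\operatorname{sinc}Ty=1$, and the left-hand side is strictly decreasing on $(0,\pi/T]$. So some $y\in\Omega$ has $Ty>\pi$, and

$$1\le p+Tc/2\le1+2/\delta-Tc/2.$$

Hence $Tc\le4/\delta$ and $0<a_1a_2\delta^2\le4$, contrary to (A.4). $\square$

As in Gu et al. (2005), we now use the triangle formed by $a_0+iy$, $A$, and $B$. For $\beta\in\mathbb R$, define analytic functions $\alpha(\beta)\in(0,\pi)$, $Y(\beta)\in\mathbb R$, and $\gamma(\beta)$ by

$$pe^{i\alpha}-ce^{i\beta}=a_0+iY,\qquad\gamma=\alpha-\beta.$$

By Claim 12, $p^2\sin^2\alpha-c^2\sin^2\beta=p^2-|a_0+ce^{i\beta}|^2>0$. Hence $Y>0$, and

$$\alpha'=\frac{c\sin\beta}{p\sin\alpha}\in(-1,1),\qquad Y'=-\frac{c\sin\gamma}{\sin\alpha},\qquad a_0^2+Y^2=(p-c)^2+4pc\sin^2\frac\gamma2.\tag{A.5}$$

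The function $\alpha$ is even, and increasing on $[0,\pi]$.

Given $y\in\Omega$, choose $\beta$ with $B=ce^{i\beta}$. Since $y>0$, we get $A=-pe^{i\alpha}$ and $y=Y(\beta)$. Therefore

$$y+\alpha=m\pi,\qquad Ty+\beta=l\pi,\tag{A.6}$$

where $m$ is a positive odd integer and $l$ is an integer with $(-1)^l=\operatorname{sign}a_2$.

**Claim 13.** *Distinct elements of $\Omega$ have distinct values of $m$.*

*Proof of Claim 13.* Let $X=\sin\gamma/\sin\alpha$ and $Z=\sin\beta/\sin\alpha$. Then $e^{i\beta}=X+Ze^{i\alpha}$, which gives $1=X^2+Z^2+2XZ\cos\alpha$ and $(p-cZ)\cos\alpha=a_0+cX$. So the nonconstant analytic curve $\beta\mapsto(X,Z)$ lies in the zero set of the cubic polynomial

$$F(X,Z)=(p-cZ)(1-X^2-Z^2)-2XZ(a_0+cX).$$

Completing the square gives

$$(p+cZ)F=R(Z)-\big((p+cZ)X+a_0Z\big)^2,\qquad R(Z)=(p^2-c^2Z^2)(1-Z^2)+a_0^2Z^2.$$

Here $R$ is quadratic in $Z^2$, and $R(0)>0>R(\sqrt{p/c})$ by Claim 12. Let $Z_1$ be its first positive zero. Then $F$ has no zero with $Z_1<|Z|\le\sqrt{p/c}$. The set $K=\{|Z|<Z_1,\ F>0\}$ is open and bounded, with boundary $\{|Z|\le Z_1,\ F=0\}$. Our curve meets $Z=0$, so it lies in $\partial K$.

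The same formula shows that $F$ does not vanish identically on any line meeting $\overline K$. A line meeting $K$ in two separate intervals would carry four zeros of $F$, counted with multiplicity, which is impossible. Thus $K$ is convex, and $\partial K$ contains no segment. The average of $(X,Z)$ over any nontrivial interval of $\beta$ therefore lies in $K$.

Suppose that $y_1\ne y_2$ have the same $m$, and choose $\beta_1,\beta_2$ with the same $l$. By (A.5) and (A.6), the average of $(X,Z)$ between $\beta_1$ and $\beta_2$ is $(1/(Tc),\,p/(Tc))$. At this point $F=-p(T+1)J/(T^3c^2)\le0$, a contradiction. $\square$

Since $\omega<2\pi$, it has $m=1$, and so $\omega<\pi$. Every other $y\in\Omega$ has $m\ge3$ and $y>2\pi$. We call these elements *far*. Values at $\omega$ carry the index $0$. We choose $\beta_0$ so that $\gamma_0\in(-\pi,\pi]$, and denote the corresponding $l$ by $q$. Thus

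$$\omega+\alpha_0=\pi,\qquad\delta\omega=(q-1)\pi+\gamma_0.$$

Write $w_0=-(u+iv)e^{i\alpha_0}$ with $u,v\in\mathbb R$. Since $w_0=1+pe^{i\alpha_0}-Tce^{i\beta_0}$,

$$Tc\sin\gamma_0=\sin\alpha_0-v,\qquad Tc\cos\gamma_0=p+\cos\alpha_0+u.\tag{A.7}$$

**Claim 14.** *The following inequalities hold:*

$$\alpha_0\le\frac\pi2\le\omega,\qquad\delta\omega\ge\pi,\qquad0\le\gamma_0\le\frac{\alpha_0}5,\qquad4Tpc\sin^2\frac{\gamma_0}2\le1,$$

$$u\ge0,\qquad(k+\cos\alpha_0)u+v^2\le v\sin\alpha_0,\qquad Tc>5,\qquad\delta c>2,\qquad k>\frac73.$$

*Proof of Claim 14.* Let $y$ be far. By (8), $4pc\ge y^2-\omega^2>3\pi^2$. Also $2p>p+c\ge y$, so $p>\pi$. Put $x=\alpha-\pi/2$ and use $\cos x\le1-4x^2/\pi^2$ for $|x|\le\pi/2$. Then

$$3\pi\le p\sin\alpha+c+\alpha\le p+c+\frac\pi2+x-\frac{4x^2}\pi\le p+c+\frac{9\pi}{16},$$

and hence $p+c>15/2$.

By (8) and (A.1), $|1-w|^2-Ty^2$ is constant on $\Omega$. At far points we therefore have $|w|>\pi\sqrt{3T}-1>4$, so $f_1,f_2>0$ there. As their means vanish, $f_1,f_2\le0$ at $\omega$. In particular $|w_0|\le1$ and $|1-w_0|\le1$. Since $|1-w_0|^2=d^2+4Tpc\sin^2(\gamma_0/2)$, we get $4Tpc\sin^2(\gamma_0/2)\le1$. Together with $4pc>3\pi^2$, this gives $|\gamma_0|<0.37$, and so $q\ge1$.

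If $q=1$, then $a_2=-c$ and $\delta\omega<0.37$, and (8) reads

$$y^2\big(1-pc\delta^2\operatorname{sinc}^2(\delta y/2)\big)=(p-c)^2-a_0^2>0.$$

Both factors on the left are larger at every $y>\omega$ than at $\omega$, which is impossible. So $q\ge2$, whence $\delta\omega>2.77$ and $T>1.88$. At far points we now have $|w|>6>2T/\delta$, so $f_3\ge\frac\delta{2T}|w|^2-\operatorname{Re}w>0$. Hence $f_3\le0$ at $\omega$.

By (A.3), $ke^{i\alpha_0}=b+i\omega-w_0/T$. Suppose that $\alpha_0>\pi/2$. Then $-1\le b<1$, $\omega<\pi/2$, and $\delta>1.76$. So $k\le\sqrt{1+\pi^2/4}+1/T<2.3$ and $p=k(1+1/\delta)<3.7$. This contradicts $2p>15/2$. Thus $\alpha_0\le\pi/2\le\omega$.

At $\omega$ we have $f_3=-ku$ and $f_1\le f_3\le0$. This means

$$0\le ku\le v\sin\alpha_0-u\cos\alpha_0-u^2-v^2,$$

which gives the two inequalities involving $u$, as well as $0\le v\le\sin\alpha_0$.

By (A.7), $\gamma_0\ge0$ and $p\le Tc$. In particular $\delta\omega\ge\pi$ and $T>2$. From $(T+1)c>15/2$ we obtain $Tc>5$ and $\delta c>5/2$. From $d<1$ we obtain $c<(p+1)/2$, so $p>14/3$ and $k>7/3$. Finally, $\sin\gamma_0\le\frac15\sin\alpha_0\le\sin(\alpha_0/5)$. $\square$

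Set $r=T-q$ and $\theta=rc$. By (A.6), $\pi r=T\alpha_0-\beta_0>0$. Define

$$g(\beta)=q\alpha-\beta-rY=q(Y+\alpha)-(TY+\beta).$$

Then $g(\beta_0)=0$. At every element of $\Omega$, (A.6) gives

$$g(\beta)=(qm-l)\pi\in2\pi\mathbb Z,\tag{A.8}$$

because $m$ is odd and $l$ has the parity of $q$.

**Claim 15.** *We have $c\sin\beta_0<\pi/\delta$, $\theta\sin\beta_0<\beta_0$, and $g<0$ on $(\beta_0,\pi]$.*

*Proof of Claim 15.* Let $\kappa=1-\cos\alpha_0$ and $t=-\operatorname{Im}w_0=v\cos\alpha_0+u\sin\alpha_0$. By Claim 14,

$$u\sin\alpha_0\le v\kappa\,\frac{1+\cos\alpha_0}{k+\cos\alpha_0}\le\frac35v\kappa,\qquad\text{so}\qquad t\le v\Big(1-\frac25\kappa\Big)\le v<\alpha_0.\tag{A.9}$$

Also $t=Tc\sin\beta_0-p\sin\alpha_0$. Hence $\delta c\sin\beta_0=\omega+t<\pi$, which is the first assertion.

We have $\pi\theta=\delta c\beta_0+Tc\gamma_0$ and $0\le\gamma_0\le\beta_0\le\pi/2$. The second assertion follows from

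$$\pi\theta\operatorname{sinc}\beta_0\le\delta c\sin\beta_0+Tc\sin\gamma_0=\omega+t+\sin\alpha_0-v<\pi.$$

Next we bound $\theta$ from below. We have $\pi=\alpha_0+p\sin\alpha_0-c\sin\beta_0$, and $p\le Tc-\cos\alpha_0$ by (A.7). Using $\beta_0\le\alpha_0$ and $\delta c>2$, we get

$$\begin{aligned}\pi(\theta-1)&\ge Tc(\alpha_0-\sin\alpha_0)-c(\beta_0-\sin\beta_0)-\alpha_0+\sin\alpha_0\cos\alpha_0\\&\ge\alpha_0-2\sin\alpha_0+\sin\alpha_0\cos\alpha_0\\&=-2\int_0^{\alpha_0}\frac{\sin x\cos x}{1+\cos x}\,\sin x\,dx.\end{aligned}$$

The fraction is at most $1/3$, as one sees by treating $\cos x\ge1/2$ and $\cos x\le1/2$ separately. Hence

$$1-\theta\le\frac{2\kappa}{3\pi}\le\frac{16}{75}\kappa.\tag{A.10}$$

Since $1-\cos\gamma_0\le\sin^2\gamma_0\le2\kappa/25$, it follows that $\theta\cos\gamma_0\ge1-2\kappa/5$. By (A.9), $t\le\theta v\cos\gamma_0$.

From (A.5) and $p\sin\gamma=Y\cos\beta-a_0\sin\beta$, we obtain, for $\beta\in[\beta_0,\pi)$,

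$$p\sin\alpha\;g'(\beta)=qc\sin\beta-p\sin\alpha+\theta p\sin\gamma=(C-\Psi(\beta))\sin\beta,$$

where

$$C=(q-1)c-\theta a_0,\qquad\Psi(\beta)=Y\,\frac{1-\theta\cos\beta}{\sin\beta}.$$

Since $qc=Tc-\theta$, the value of $p\sin\alpha\,g'$ at $\beta_0$ is

$$t+\theta\operatorname{Im}(w_0e^{-i\beta_0})=t-\theta(u\sin\gamma_0+v\cos\gamma_0)\le0.$$

So $\Psi(\beta_0)\ge C$, and it suffices to show that $\Psi$ is strictly increasing on $[\beta_0,\pi)$. It is positive there, because $\theta\cos\beta\le\theta\operatorname{sinc}\beta_0<1$, and

$$\frac{\Psi'}\Psi=\frac{Y'}Y+\frac{\theta-\cos\beta}{(1-\theta\cos\beta)\sin\beta}.\tag{A.11}$$

As $\beta\ge4\alpha_0/5$, we have $1-\cos\beta\ge16\kappa/25$. By (A.10),

$$2(\theta-\cos\beta)-(1-\theta\cos\beta)=(1-\cos\beta)-(1-\theta)(2+\cos\beta)\ge0.$$

The last term of (A.11) is therefore at least $1/2$.

On the same interval, (A.5) gives $-1<\gamma'<0$, so $-\pi<\gamma\le\gamma_0$. Moreover, $p\sin\alpha_0=\omega+c\sin\beta_0<\omega+\pi/\delta\le2\omega$. With (A.5), (A.7), and Claim 14, this yields

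$$YY'=pc\,\gamma'\sin\gamma\ge-pc\sin\gamma_0\ge-\frac{2\omega}T,\qquad Y^2\ge\omega^2-4pc\sin^2\frac{\gamma_0}2\ge\omega^2-\frac1T.$$

Since $\omega\ge\pi/2$ and $T\omega=\omega+\delta\omega\ge3\pi/2$,

$$\frac{Y'}Y\ge-\frac2{T\omega-1/\omega}\ge-\frac2{3\pi/2-2/\pi}>-\frac12.$$

Thus (A.11) is positive. $\square$

We can now conclude. Take a far element $y$ and choose its angle $\beta$ in $[-\pi,\pi]$. If $|\beta|\le\beta_0$, then $\alpha\le\alpha_0\le\pi/2$. Claim 15 and $\delta>1$ then give

$$y+\alpha\le p\sin\alpha_0+c\sin\beta_0+\alpha_0=\pi+2c\sin\beta_0<3\pi,$$

contrary to $m\ge3$. So $|\beta|>\beta_0$ and $\alpha>\alpha_0$.

Write $g(\beta)=G_1(\alpha)-G_2(\beta)$, where

$$G_1(\alpha)=\alpha(q-rp\operatorname{sinc}\alpha),\qquad G_2(\beta)=\beta-\theta\sin\beta.$$

By Claim 15, $G_1(\alpha_0)=G_2(\beta_0)>0$. As $\operatorname{sinc}$ decreases on $(0,\pi)$, we get $G_1(\alpha)>0$. Claim 15 also gives $g(|\beta|)<0$, so

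$$0<G_1(\alpha)<G_2(|\beta|)\le\pi.$$

Since $G_2$ is odd, $0<|g(\beta)|<2\pi$. This contradicts (A.8) and proves Lemma 11. $\square$
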